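\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A conserved distance for SMGD]{A conserved distance and error
estimates for stochastic Markov gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic Markov gradient descent (SMGD) is a method of Ashbrock and Powell
for training neural networks whose weights lie on a lattice. We obtain both of
their main error estimates, with the same hypotheses and constants, from one
short argument. An SMGD step preserves the distance to the center of a lattice
cell, so the cost function can be made concave without changing its increment.
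The mean of the step is then enough, and no second moment has to be computed.
\end{abstract}

\maketitle

\section{Introduction}

Neural networks with low-bit weights are attractive when memory is scarce. To
save memory during training, one seeks to minimize a cost function
$f:\R^n\to\R$ with iterates that never leave a lattice $\alpha\Z^n$. Ashbrock
and Powell \cite{AP} proposed {\em stochastic Markov gradient descent} (SMGD)
for this task. Their first main theorem, \cite[Theorem 4.1]{AP}, bounds the
expected cost after one step. Their second, \cite[Theorem 5.1]{AP}, bounds the
expected squared distance to the minimizer of a strongly convex cost.

Randomly quantized updates are usually analyzed through two moments of the
step. For example, \cite{TernGrad} treats ternary gradients by expanding a
squared distance and handling the linear and quadratic terms separately, and
\cite{DIANA} obtains convergence rates for such methods. The work in \cite{Li}
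analyzes stochastic rounding of weights through the second moment of the
rounding error. Later results on stochastic rounding include rates under the
Polyak--{\L}ojasiewicz inequality \cite{Xia} and hitting times for quadratic
costs \cite{KimPark}. The proofs in \cite{AP} follow the two-moment pattern,
once for each theorem, and we know of no simpler earlier route to these
theorems.

Our approach removes the quadratic term before any expectation is taken. It
borrows a classical device from zero-one programming, due to Raghavachari
\cite{Rag} and to Hammer and Rubin \cite{HR}: a quadratic which is constant on
the vertices of a cube can be used to change the curvature of an objective for
free. The center of a circumscribed sphere plays a related role in Waldron's
bounds for linear interpolation \cite{Waldron}. The estimates below belong to
\cite{AP}, and our contribution is to prove them with this device:
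\begin{itemize}
\item We prove the cost function bound with no auxiliary lemmas, using only
the mean value theorem and the mean of the step, see Theorem \ref{cost-thm}.
\item We read off the strongly convex bound from the same inequality, with no
further probabilistic computation, see Theorem \ref{dist-thm}.
\end{itemize}

Section \ref{background-sec} recalls the two-moment argument. Section
\ref{smgd-sec} defines SMGD and identifies the conserved distance. Sections
\ref{cost-sec} and \ref{dist-sec} prove the two theorems. Section
\ref{equality-sec}, which the proofs do not use, gives examples with equality.

\section{Background: the two-moment argument} \label{background-sec}

This section serves only for comparison. If $\nabla f$ is $L$-Lipschitz in the
Euclidean norm and $u$ is a random step from $x$, then the descent lemma,
e.g., \cite{Nesterov}, gives
\begin{equation} \label{two-moment-eq}
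\E f(x+u) \leq f(x) + \langle \nabla f(x), \E u\rangle
+ \frac{L}{2}\,\E\|u\|_2^2 .
\end{equation}
Quantized methods are designed so that $\E u$ is a gradient step. What remains
for each method is to evaluate or bound $\E\|u\|_2^2$. For a concave cost this
task would not arise, since a concave function lies below its tangent planes.
We shall see that for SMGD every cost with Lipschitz gradient reduces to the
concave case.

\section{Stochastic Markov Gradient Descent} \label{smgd-sec}

Fix a differentiable cost $f:\R^n\to\R$, parameters $\alpha,\eta>0$, and a
point $x^0\in\alpha\Z^n$. Let the random maps $G^t:\R^n\to\R^n$ be independent
copies of an unbiased estimator $G$ of $\nabla f$, with $G^t$ independent of
$x^t$. With the convention $\sgn(0)=0$, SMGD is the iteration
\begin{equation} \label{smgd-eq}
x_i^{t+1} = x_i^t - \alpha \sgn\big(G^t(x^t)_i\big)\,\Delta_i^t,
\qquad \Delta_i^t\in\{0,1\}, \quad 1\leq i\leq n.
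\end{equation}
Write $\mathcal{E}^t=\{\|G^t(x^t)\|_\infty\leq\eta\}$. The following standing
assumptions from \cite[Section 3]{AP} are in force throughout:
\begin{align}
\mathbb{P}[\Delta_i^t=1 \mid G^t,x^t]
&= \min\big(|G^t(x^t)_i|/\eta,\,1\big), \label{coin-eq}\\
\E[G^t(x^t)\mid x^t,\mathcal{E}^t] &= \nabla f(x^t). \label{unbiased-eq}
\end{align}
The variables $\Delta_1^t,\dots,\Delta_n^t$ need not be independent.

Since the lattice is countable, conditioning on $x^t,\mathcal{E}^t$ means
conditioning on an event $\{x^t=x\}\cap\mathcal{E}^t$ of positive probability.
Fix such an event, denote the conditional expectation by $\E_x$, and set
\[
g=G^t(x), \qquad y=x^{t+1}, \qquad c=x-\frac{\alpha}{2}\sgn(g),
\]
where $\sgn$ acts on each coordinate. Both $g$ and $y$ are bounded on this
event. The point $c$ is the center of the lattice cell in which the step takes
place.

Two properties of the step can be read from the definition. First,
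\eqref{smgd-eq} either fixes $x_i$ or reflects it about $c_i$, so {\em the
distance to $c$ is conserved}:
\begin{equation} \label{sphere-eq}
\|y-c\|_2=\|x-c\|_2.
\end{equation}
Second, the probability in \eqref{coin-eq} equals $|g_i|/\eta$ on
$\mathcal{E}^t$, so, as the algorithm intends,
\begin{equation} \label{mean-eq}
\E_x[\,y-x\mid g\,]=-\frac{\alpha}{\eta}\,g.
\end{equation}

\section{Error estimates: cost function bounds} \label{cost-sec}

Inequality \eqref{cost-eq} below is \cite[Theorem 4.1]{AP}. The proof does not
require the function being measured to be the one being minimized, so we give
it a separate name.

\begin{theorem} \label{cost-thm}
Run SMGD on $f$. Every $h:\R^n\to\R$ with $K$-Lipschitz gradient satisfies
\begin{equation} \label{general-eq}
\E_x\, h(y) \leq h(x) + \frac{K\alpha^2}{2\eta}\,\E_x\|g\|_1
- \frac{\alpha}{\eta}\langle \nabla h(x),\nabla f(x)\rangle .
\end{equation}
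In particular, when $\nabla f$ is $L$-Lipschitz, the choice $h=f$ gives
\begin{multline} \label{cost-eq}
\E[f(x^{t+1})\mid x^t,\mathcal{E}^t] \\
\leq f(x^t)
+ \frac{L\alpha^2}{2\eta}\,\E\big[\|G^t(x^t)\|_1 \mid x^t,\mathcal{E}^t\big]
- \frac{\alpha}{\eta}\|\nabla f(x^t)\|_2^2 .
\end{multline}
\end{theorem}

\subsection{Proof of Theorem \ref{cost-thm}}

Let $\psi(z)=h(z)-\frac{K}{2}\|z-c\|_2^2$. The Lipschitz condition gives
$\langle\nabla\psi(z)-\nabla\psi(x),z-x\rangle\leq 0$ for all $z$, so by the
mean value theorem $\psi$ lies below its tangent plane at $x$. By
\eqref{sphere-eq},
\begin{equation} \label{key-eq}
h(y)-h(x)=\psi(y)-\psi(x)
\leq \Big\langle \nabla h(x)-\frac{K\alpha}{2}\sgn(g),\; y-x\Big\rangle .
\end{equation}
By \eqref{mean-eq}, averaging with $g$ fixed replaces $y-x$ by
$-\frac{\alpha}{\eta}g$, and the right side becomes
$\frac{K\alpha^2}{2\eta}\|g\|_1-\frac{\alpha}{\eta}\langle\nabla h(x),g\rangle$.
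Now average over $g$ and use \eqref{unbiased-eq}. \qed

\subsection{Comparison with earlier proofs}

The proof in \cite{AP} cites the descent lemma and rewrites it in terms of the
random set of updated coordinates (Corollary 4.3 there). One lemma then finds
the expected size of that set, and another finds the expectation of a sum over
it (Lemmas 4.4 and 4.5). Both computations are repeated for the strongly
convex theorem.

The analytic input here is of the same strength: the tangent inequality for
$\psi$ is equivalent to the upper half of the descent lemma, and
\eqref{key-eq} with $h=f$ rearranges to \cite[Corollary 4.3]{AP}. The saving
is in the probability. Centering at $c$ produces the bound as a {\em linear
function of the step}, so all four computations are replaced by one
substitution of \eqref{mean-eq}. Even a streamlined proof through
\eqref{two-moment-eq} needs \eqref{mean-eq} and a second moment as well. Here
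the $\ell_1$ norm appears simply as $\langle\sgn(g),g\rangle$, from the offset
between $x$ and the center of the cell.

\section{Error estimates: distance to the minimizer} \label{dist-sec}

As in \cite{AP}, call $f$ {\em $\mu$-strongly convex}, where $\mu>0$, if
\begin{equation} \label{convex-eq}
\langle\nabla f(z)-\nabla f(w),z-w\rangle\geq\mu\|z-w\|_2^2
\qquad\text{for all } z,w\in\R^n.
\end{equation}
The next result is \cite[Theorem 5.1]{AP}. That statement also lists Lipschitz
continuity of $\nabla f$, which the proof does not need.

\begin{theorem} \label{dist-thm}
Let $f$ be $\mu$-strongly convex with minimizer $x^*$, and let $G$ be almost
surely $L$-Lipschitz. Then
\begin{multline} \label{dist-eq}
\E\big[\|x^{t+1}-x^*\|_2^2\mid x^t,\mathcal{E}^t\big]
\leq \Big(1-\frac{2\alpha\mu}{\eta}\Big)\|x^t-x^*\|_2^2 \\
+\frac{L\alpha^2\sqrt{n}}{\eta}\|x^t-x^*\|_2
+\frac{\alpha^2}{\eta}\,\E\big[\|G^t(x^*)\|_1\mid x^t,\mathcal{E}^t\big].
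\end{multline}
\end{theorem}

\begin{proof}
For $h(z)=\|z-x^*\|_2^2$ and $K=2$, inequality \eqref{general-eq} reads
\begin{equation} \label{exact-eq}
\E_x\|y-x^*\|_2^2\leq\|x-x^*\|_2^2+\frac{\alpha^2}{\eta}\,\E_x\|g\|_1
-\frac{2\alpha}{\eta}\langle x-x^*,\nabla f(x)\rangle .
\end{equation}
The inner product is at least $\mu\|x-x^*\|_2^2$, by \eqref{convex-eq} and
$\nabla f(x^*)=0$. Since $\|\cdot\|_1\leq\sqrt{n}\,\|\cdot\|_2$ and $G^t$ is
$L$-Lipschitz, $\|g\|_1\leq\|G^t(x^*)\|_1+L\sqrt{n}\,\|x-x^*\|_2$. Inserting
these two bounds gives \eqref{dist-eq}.
\end{proof}

\section{Error bounds: cases of equality} \label{equality-sec}

The tangent plane bound is the only inequality behind Theorem \ref{cost-thm},
which makes extremal examples easy to find.

\begin{example}
If $h(z)=\frac{K}{2}\|z-a\|_2^2$ for some $a\in\R^n$, then $\psi$ is affine
and \eqref{general-eq} is an equality. Thus \eqref{exact-eq} is always an
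equality. For $f(z)=\frac{L}{2}\|z-x^*\|_2^2$, so is \eqref{cost-eq}, for
every admissible estimator. For this $f$, with $\mu=L$ and $G=\nabla f$,
equality also holds in \eqref{dist-eq} whenever the coordinates of $x^t-x^*$
have a common absolute value at most $\eta/L$.
\end{example}

The statement in \cite{AP} writes $G$ for $G^t$ on the right side of
\eqref{cost-eq}, and the proof there identifies the two conditional
expectations. The next example confirms that this is how the notation must be
read: $G$ cannot stand for a fresh copy independent of $\mathcal{E}^t$.

\begin{example}
Take $n=2$, $\alpha=\eta=L=1$, $f(z)=\frac12\|z\|_2^2$ and $x^0=0$. Let
$G(z)=z$ for $z\neq0$, and let $G(0)$ be uniform on the four vectors
$\pm(1,1)$, $\pm(\frac32,0)$. The iterates stay in $\{-1,0,1\}^2$, and
\eqref{unbiased-eq} holds at every step. On $\mathcal{E}^0$ one has
$G^0(0)=\pm(1,1)$ and $x^1=\mp(1,1)$, so both sides of \eqref{cost-eq} equal
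$1$. A fresh copy of $G$ would make the right side
$\frac12\E\|G(0)\|_1=\frac78$.
\end{example}

\section{Conclusion}

Both main estimates of Ashbrock and Powell follow from the tangent plane
inequality for one concave function, because an SMGD step conserves the
distance to the center of its cell. The argument is not tied to cubes: it
linearizes the cost bound for any random step whose starting point and
possible outcomes lie on a common sphere. It would be interesting to see
whether this is useful for training on lattices other than $\alpha\Z^n$.

\end{document}
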